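# Brief and Provable: Self-Explaining Neural Networks with Dimension-Free Sufficient Reasons

Claude

*Autonomous unpublished manuscript*

## Abstract

A *robust sufficient reason* is a set of input features whose values force a prediction throughout an $\ell_\infty$ ball. Short ones are intractable to find after training, and often do not exist. Self-explaining networks output such sets directly, but their sufficiency has only been tested empirically. We show that it can be guaranteed. We compile a ReLU network, in polynomial time and without data or a verifier, into a self-explaining network whose explanation is exactly sufficient for its own prediction on *every* input. On each input, with high probability over the compilation, the prediction is that of the original network and the explanation has $\tilde O(1+R^2)$ features. Here $R$ is the factor by which a norm-based robustness certificate fails at that input. The bound is independent of the number of features, and its exponent is optimal among all classifiers. No post-hoc method can match it: already for constant $R$, the original network may need half of its features.

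## 1 Introduction

Sufficient reasons explain a prediction by naming features that settle it. Their strongest local form requires the prediction to survive every bounded perturbation of the remaining features (La Malfa et al., 2021; Wu et al., 2023). This guarantee is expensive. Finding a smallest such set is $\Sigma_2^P$-hard even approximately (Bassan et al., 2025a), and practical methods rely on neural network verifiers.

Bassan et al. (2025a) proposed to move the task into the model. Their *sufficient subset training* (SST) adds an output that marks a subset of features, and trains that subset to be small and sufficient. The resulting explanations are short and fast, but carry no guarantee. On ImageNet they pass the robust sufficiency test on about 81% of inputs, and accuracy falls by 4.7%. This leaves open the question behind the approach:

> *Can a model that explains itself provably give short, exactly sufficient reasons in one forward pass, at almost no cost in accuracy, even where post-hoc explanation is impossible?*

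**Our contributions.** We answer this question positively and determine the worst-case explanation size, up to logarithms, in terms of one quantity. The *attack ratio* $R(x)$ is a norm bound on how far a perturbation can move the logits, divided by the margin at $x$. If $R(x)<1$, the prediction is certifiably robust and the empty set is sufficient. We study what happens above this threshold.

1. Post-hoc explanation breaks down already for constant $R$. Sufficient reasons can have size $\Omega(n)$, and their minimum size is NP-hard to approximate within any factor (Theorem 1).
2. Our main result is that every ReLU network can be compiled into a self-explaining network with exactly sufficient reasons of size $\tilde O(1+R(x)^2)$. Its expected loss in accuracy is at most any chosen $\eta$, on every data distribution (Theorem 2).
3. The exponent 2 cannot be improved by any classifier, whatever its size or training procedure (Theorem 3).

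The new ingredient is a tree of randomly shifted rounding gates. It estimates a neuron to within the order of the worst perturbation of that neuron. Yet fixing *at most one* feature, on average, makes the estimate exactly constant on the ball.

## 2 Sufficient Reasons and the Attack Ratio

Data lie in $[-1,1]^n$. Fix a radius $\epsilon\in(0,2]$ and let $B(x)=\{z\in\mathbb R^n:\|z-x\|_\infty\le\epsilon\}$.

**Definition 1.** A set $S\subseteq[n]$ is a *robust sufficient reason* for a classifier $g$ at $x$ if $g(z)=g(x)$ for all $z\in B(x)$ with $z_S=x_S$.

Such a set is also sufficient for every baseline in $B(x)$ and every masking distribution supported on $B(x)$. It therefore covers the local versions of all three forms of sufficiency used in SST.

**Definition 2.** A *self-explaining network* is a feed-forward circuit of affine, ReLU and floor gates that maps $x$ to a class $g(x)$ and a set $E(x)\subseteq[n]$.

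Floor gates provide comparisons, since $\mathbf 1[s\ge0]=1+\lfloor\min(0,\max(-1,s))\rfloor$. We count exact arithmetic operations on reals.

The classifier to be compiled is $f(x)=\arg\max_a h_a(F(x))$, with ties broken in a fixed order. It is *cut at depth $L$* into two parts:

- The encoder $F:\mathbb R^n\to\mathbb R^d$ consists of $L$ affine layers separated by ReLUs.
- The head $h$ is a ReLU network of any depth. We are given $\Lambda>0$ such that every difference $h_a-h_b$ is $\Lambda$-Lipschitz in $\ell_2$.

An input feature has *path norm* 1. A neuron with weights $w_j$ from neurons of path norms $p_j$ has path norm $\sum_j|w_j|p_j$. Let $P>0$ be the sum of the path norms of the $d$ outputs of $F$. Let $\gamma(x)$ be the gap between the two largest logits at $x$.

**Definition 3.** The *attack ratio* at $x$ is $R(x)=\epsilon\Lambda P/\gamma(x)\in(0,\infty]$.

On $B(x)$, each logit difference moves by at most $\epsilon\Lambda P$, so $R(x)<1$ certifies robustness. Two cuts are of particular interest.

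- **After the first layer ($L=1$).** This applies to networks of any depth. Here $P$ is the sum of the absolute first-layer weights, and $\Lambda$ can be $\sqrt2$ times the product of the remaining spectral norms.
- **At the output of a binary classifier.** Here $d=\Lambda=1$, and $P$ is the usual path norm.

## 3 Problems with Post-hoc Explanations at Constant Attack Ratio

A nearly robust prediction might be expected to have a short explanation that is easy to find. Both expectations fail.

**Theorem 1.**

*(i) For $f(x)=\operatorname{sign}(\sum_i x_i)$, every robust sufficient reason at $x$ has at least $(1-1/R(x))\,n$ features.*

*(ii) There is a constant $c>0$ such that, given a network cut at $L=3$ and an input with $R(x)\le12$, it is NP-hard to distinguish whether the smallest robust sufficient reason is empty or has at least $cn$ features.*

The proof is in Appendix A. For an example, take $x$ uniform on $\{\pm1\}^n$ and $\epsilon=10/\sqrt n$ in part (i). For large $n$, at least 95% of inputs have $2\le R(x)\le1000$. On each of them, any post-hoc method must return at least half of the features.

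## 4 Self-Explaining Networks with Guaranteed Sufficient Reasons

**Theorem 2 (main result).** *For every $L$ there are a constant $C_L$ and a randomized algorithm with the following properties. Its input is a ReLU network $f$ cut at depth $L$, together with $\Lambda$, $\epsilon$ and $\eta\in(0,\frac12]$. In time polynomial in the size of $f$, $1/\epsilon$ and $\log(1/\eta)$, it outputs a self-explaining network $(g,E)$ such that:*

*(i) For every outcome of the random choices and every $x\in\mathbb R^n$, the set $E(x)$ is a robust sufficient reason for $g$ at $x$.*

*(ii) For every $x\in[-1,1]^n$, with probability at least $1-\eta$, we have $g(x)=f(x)$ and*
$$|E(x)|\le C_L\,(1+R)^2\,\lambda^{2L-2}\,\log(\lambda/\eta),\qquad\text{where } R=R(x),\ \lambda=\log_2(4+R).$$

Randomness is used only during compilation, and $(g,E)$ is deterministic. The size bound depends on the dimension, the widths, the radius and the head only through $R(x)$. For $L=1$ it is $O((1+R)^2\log(\lambda/\eta))$.

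Averaging (ii) over any data distribution shows that the expected loss in accuracy is at most $\eta$. Taking $\eta=1/(2m)$ preserves all predictions on any $m$ given inputs with probability at least $1/2$, at the cost of a factor $O(\log m)$ in size. In the example of Section 3, changing an arbitrarily small constant fraction of the predictions shrinks the explanations from $n/2$ features to $O(1)$.

Two natural approaches fall short on that example. Estimating the sum from a random sample of features needs order $(R/\epsilon)^2$ samples, which is order $n$. Rounding the sampled features to a coarse grid leaves only those near a grid boundary to be fixed, which is still order $\sqrt n$. We instead round at every scale of the summation.

### 4.1 Probes

We first normalize the encoder. A *unit of depth 0* is a coordinate $x_i$. A *unit of depth $\ell\ge1$* is a function
$$u=\sum_j\pi_j\,\phi_j(u_j).$$
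Here $\pi$ is a probability vector and the $u_j$ are units of depth $\ell-1$. Each $\phi_j:\mathbb R\to[-1,1]$ is monotone, 1-Lipschitz and computed by a constant number of ReLUs. On $[-1,1]^n$, every output of $F$ is a constant plus its path norm times a unit of depth $L$ (Lemma 4).

A *rounding gate* with step $\Delta$ draws $U$ uniformly from $[0,1)$ at compilation and computes
$$Q(s)=\Delta\big(\lfloor s/\Delta+U\rfloor-U+\tfrac12\big).$$
Let $D$ be the least nonnegative integer with $2^{-D}\le\epsilon^2$, and set
$$\Delta_t=6L\epsilon\,(4/3)^t,\qquad \sigma=6L^{3/2}\epsilon .$$

**Definition 4.** A *probe* $u^\circ$ of a unit $u$ is the following random formula. If $u=x_i$, then $u^\circ=x_i$. Otherwise, take a complete binary tree with levels $0$ (the root) to $D$.

- Each node at level $D$ draws $J\sim\pi$, builds a fresh probe $u_J^\circ$, and rounds $\phi_J(u_J^\circ)$ with step $\Delta_D$.
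- Each node at level $t<D$ averages its two children and rounds the result with step $\Delta_t$.

All random choices are independent.

To explain a probe at $x$, give each input gate the interval $[x_i-\epsilon,x_i+\epsilon]$ and propagate intervals upward. Every gate is monotone, so only endpoints are needed. A rounding gate is *closed* if its output interval is a single point. Let $S(u^\circ,x)$ be the set of features at those input gates whose path to the output contains no closed gate.

**Lemma 1 (probes).** *Let $u$ have depth at most $L$.*

*(a) For all $x\in\mathbb R^n$ and all $z\in B(x)$ that agree with $x$ on $S(u^\circ,x)$, we have $u^\circ(z)=u^\circ(x)$.*

*(b) For all $x\in\mathbb R^n$, we have $\mathbb E|S(u^\circ,x)|\le1$.*

*(c) For all $x\in[-1,1]^n$, we have $\mathbb E(u^\circ(x)-u(x))^2\le\sigma^2$. If $u=\sum_j\pi_j\phi_j(u_j)$, then $\mathbb E\,u^\circ(x)=\sum_j\pi_j\,\mathbb E\,\phi_j(u_j^\circ(x))$.*

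*Proof sketch.* At each gate, we track the width of its interval multiplied by the number of inputs still connected to it. Rounding preserves the expectation of this product exactly. Averaging two nodes of level $t$ multiplies it by at most $1+2\epsilon/\Delta_t$. The steps grow geometrically toward the leaves, so these factors have a bounded product. The steps also grow more slowly than $2^{t/2}$, so the rounding errors have bounded total variance. The full proof is in Appendix B.1.

### 4.2 From Probes to Predictions

By Lemma 1, any function of $k$ probes can be held constant by fixing at most $k$ features on average. It remains to estimate the encoder from few probes. For this we adapt multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), whose recursive use for nested expectations appears in Syed and Wang (2023).

**Lemma 2 (refinement).** *For every unit $u$ of depth $1\le\ell\le L$ and every integer $t\ge0$, there is a random circuit $u^{[t]}$ that reads its input only through at most $4^t(29(t+\ell)^2)^{\ell-1}$ probes. It satisfies $\mathbb E(u^{[t]}(x)-u(x))^2\le4^{-t}\sigma^2$ for all $x\in[-1,1]^n$.*

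We apply this to the encoder outputs of large path norm and compute the others exactly.

**Lemma 3 (sketches).** *For each integer $j\ge0$, let $\rho_j=2^{-j}\epsilon P$. There are a random map $\tilde F:\mathbb R^n\to\mathbb R^d$, called a sketch of scale $j$, associated sets $S(x)$, and a number $K_j=O_L(4^j(j+1)^{2L-2})$ such that:*

*(a) For all $x\in\mathbb R^n$ and all $z\in B(x)$ that agree with $x$ on $S(x)$, we have $\|\tilde F(z)-\tilde F(x)\|_2\le\rho_j$.*

*(b) For each $x\in[-1,1]^n$, with probability at least $3/4$, we have $\|\tilde F(x)-F(x)\|_2\le\rho_j$ and $|S(x)|\le8K_j$.*

*Proof sketch of Theorem 2.* The classifier $g$ evaluates the head on several sketches of each scale. It answers at the coarsest scale where a majority gives one class a clear margin. The explanation secures that class at some scale, and rules out all other classes at the coarser scales. A scale with $2^j$ of order $1+R(x)$ suffices, and the costs up to it form a geometric sum. The full proof is in Appendix B.

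## 5 The Quadratic Dependence Is Optimal

The next bound is unconditional. It applies in particular to every model that SST could produce.

**Theorem 3.** *Let $d\ge200$, let $n$ be a multiple of $d$, and let $\epsilon\in(0,2]$. Put $R=8\sqrt d$. There are a ReLU network $f$ cut at $L=1$ and a distribution $\mathcal D$ on $[-1,1]^n$, with $R(x)\le R$ on its support, such that every classifier $g$ satisfies*
$$\Pr_{x\sim\mathcal D}\Big[g(x)=f(x)\text{ and }g\text{ has a robust sufficient reason at }x\text{ of size at most }\tfrac{R^2}{12800}\Big]\le0.6 .$$

*Proof sketch.* We place an error-correcting code inside a single $\epsilon$-ball and label its words at random. The distance of the code gives a large margin. There are too few unions of subcubes of small codimension to fit the labels. See Appendix C.

## 6 Related Work

**Post-hoc sufficient reasons.** Hardness results are due to Barceló et al. (2020), Wäldchen et al. (2021) and Bassan et al. (2025a). Methods based on verification and abstraction compute provable explanations of a fixed network (La Malfa et al., 2021; Wu et al., 2023; Bassan et al., 2025b; Boumazouza et al., 2026). They are all subject to Theorem 1. Blanc et al. (2021) efficiently find approximate certificates of size polynomial in the average certificate complexity. Their result concerns uniform binary inputs and helps when the given model already has short certificates. Theorem 2 gives exact sufficiency on every distribution, including for models that have no short certificates.

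**Self-explaining networks.** The general framework is due to Alvarez-Melis and Jaakkola (2018), and SST is the closest work to ours. Jethani et al. (2021) and Azzolin et al. (2026) show that learned explanations can encode the label without reflecting how it was computed. We know of no earlier construction that combines exact robust sufficiency with a dimension-free size bound and an accuracy guarantee.

**Tools.** Our rounding gate is the classical subtractively dithered quantizer (Schuchman, 1964). Levine and Feizi (2021) apply randomly shifted quantization to individual features to certify $\ell_1$ robustness. Interval propagation is standard in certified training (Gowal et al., 2018). Reading a normalized network as nested expectations, and sampling from it, follows work on path norms (Neyshabur et al., 2015; Barron and Klusowski, 2018; E and Wojtowytsch, 2020). We claim no novelty for these tools or for the multilevel scheme. The new elements are the rounding tree, its analysis in Lemma 1, and their use to obtain sufficient reasons.

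## 7 Limitations

The explanations are sufficient for $g$ rather than for $f$, as Theorem 1 shows they must be, and they need not be minimal. Someone who knows the random choices may find inputs on which $g\ne f$ or on which $E$ is long. Sufficiency still holds on those inputs.

Our constants are large, and the running time is exponential in the depth of the cut. For large networks trained without norm control, the size bound can exceed $n$. We report no experiments.

The selected features are those that reach the output through unstable rounding gates, and they need not be meaningful to a person. Theorem 2 therefore also shows that brevity and verified sufficiency alone do not establish interpretability.

Finally, Theorem 3 uses a cut of growing width and a head of size exponential in $R^2$. We leave open the best exponent for $d=1$.

## 8 Conclusion

Building explanations into a model provably achieves what post-hoc explanation cannot. When a norm-based robustness certificate fails by a factor $R$, a nearly identical classifier can output exactly sufficient reasons of size $\tilde O(1+R^2)$ in one forward pass. This holds in any dimension, and no smaller power of $R$ is possible in general.

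# Appendix

Appendices A, B and C prove Theorems 1, 2 and 3, respectively.

## A Proof of Theorem 1

In both parts $d=1$, $h(y)=(y,0)$ and $\Lambda=1$.

**(i)** Here $F(x)=\sum_ix_i$, so $R(x)=\epsilon n/|F(x)|$. Move every feature outside $S$ by $\epsilon$ toward the other class. This changes the prediction unless $\epsilon(n-|S|)\le|F(x)|$, which is the claimed bound.

**(ii)** We use the following result of Feige (1998). Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\beta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which at most a $1-\beta$ fraction of the clauses can be satisfied.

Given such a formula on $n$ variables, let $t_C(z)$ be the sum of $\operatorname{ReLU}(\pm z_i/\epsilon)$ over the literals of clause $C$, with signs given by the literals. Define
$$F(z)=1-\frac\beta2-\frac3{5n}\sum_C\big(\operatorname{ReLU}(t_C(z))-\operatorname{ReLU}(t_C(z)-1)\big).$$
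There are $5n/3$ clauses, and each summand equals $\min(1,t_C(z))$. We have $L=3$ and $P=6/\epsilon$. At $x=0$ the margin is $1-\beta/2\ge1/2$, so $R(0)\le12$.

A summand is positive only if the signs of $z$ satisfy its clause. In the second case of the promise, therefore, $F\ge\beta/2$ everywhere and the empty set is sufficient.

If the formula is satisfiable, set $z_i=\pm\epsilon$ according to a satisfying assignment outside $S$, and set $z_S=0$. All but at most $5|S|$ summands equal 1. Hence $F(z)\le3|S|/n-\beta/2$, which is negative when $|S|<\beta n/6$. Take $c=\beta/6$. ∎

## B Proof of Theorem 2

**Lemma 4 (normal form).** *Let $y$ be a pre-activation in layer $\ell\le L$ with path norm $p$. Then $|y(z)-y(x)|\le p\|z-x\|_\infty$ on $\mathbb R^n$. If $p>0$, then $y=c+pu$ on $[-1,1]^n$ for a constant $c$ and a unit $u$ of depth $\ell$.*

*Proof.* The Lipschitz bound follows by induction on $\ell$. Let $[s]$ denote $s$ clipped to $[-1,1]$. All units map $[-1,1]^n$ into $[-1,1]$.

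For $\ell=1$, take $\pi_j=|w_j|/p$ and $\phi_j(s)=\operatorname{sign}(w_j)[s]$.

For $\ell>1$, write $y=b+\sum_jw_j\operatorname{ReLU}(c_j+p_ju_j)$ by induction, absorbing into $b$ the terms with $w_jp_j=0$. Take $\pi_j=|w_j|p_j/p$ and
$$\phi_j(s)=\operatorname{sign}(w_j)\,\frac{\operatorname{ReLU}(c_j+p_j[s])-\operatorname{ReLU}(c_j)}{p_j}.$$
These functions are monotone, 1-Lipschitz and bounded by 1. ∎

### B.1 Proof of Lemma 1

For fixed $s$, the error $Q(s)-s=\Delta(\frac12-\operatorname{frac}(s/\Delta+U))$ has mean 0 and variance $\Delta^2/12$. Suppose a rounding gate receives an interval of width $\omega$. Since $Q$ is nondecreasing and unbiased, the width $\omega'$ of its output satisfies
$$\mathbb E_U\,\omega'=\omega,\qquad \omega'\in\{0,\Delta,2\Delta,\dots\}.\tag{1}$$

**(a)** The interval of each gate contains its value at every point of $B(x)$. We show, from the inputs upward, that every gate with no closed gate strictly above it takes the same value at $x$ and $z$.

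- If it is an input gate, its feature belongs to $S(u^\circ,x)$.
- If it is closed, its interval is a single point.
- Otherwise, the induction hypothesis applies to all of its children.

The output gate is one of these gates.

**(b)** The claim is immediate at depth 0. For any gate, let $\omega$ be the width of its interval. Let $N$ count the input gates whose path up to this gate, inclusive, contains no closed gate. At the output, $|S(u^\circ,x)|\le N$. An input gate has $\omega=2\epsilon$ and $N=1$. We follow $\mathbb E\,\omega$ and $\mathbb E[\omega N]$ through the three other kinds of gates.

*A gate $\phi_J$* does not increase $\omega$ and leaves $N$ unchanged.

*A rounding gate* replaces $(\omega,N)$ by $(\omega',N')$, where $N'=N\,\mathbf 1[\omega'>0]$. Thus $\omega'N'=\omega'N$. The shift $U$ is independent of $(\omega,N)$, so (1) gives
$$\mathbb E\,\omega'=\mathbb E\,\omega,\qquad\mathbb E[\omega'N']=\mathbb E[\omega N],\qquad N'\le\omega'N'/\Delta.\tag{2}$$

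*An averaging gate* has $\omega=(\omega_1+\omega_2)/2$ and $N=N_1+N_2$. Its two children are independent and identically distributed, so $\mathbb E\,\omega=\mathbb E\,\omega_1$. It follows that $\mathbb E\,\omega\le2\epsilon$ throughout the probe. If the children are at level $t$, then independence and (2) give
$$\mathbb E[\omega N]=\mathbb E[\omega_1N_1]+\mathbb E\,\omega_1\cdot\mathbb E N_2\le\Big(1+\frac{2\epsilon}{\Delta_t}\Big)\mathbb E[\omega_1N_1].$$

One whole tree therefore multiplies $\mathbb E[\omega N]$ by at most
$$\prod_{t=1}^D\Big(1+\frac{(3/4)^t}{3L}\Big)\le e^{1/L}.$$
By induction, the output of a probe of depth $\ell$ has $\mathbb E[\omega N]\le2\epsilon\,e^{\ell/L}\le2e\epsilon$. That output is a rounding gate with step $6L\epsilon$. By (2), $\mathbb EN\le e/(3L)<1$.

**(c)** The value $u^\circ(x)$ is the average of $2^D$ independent copies of $\phi_J(u_J^\circ(x))$, plus the rounding errors of the tree. An error at level $t$ has weight $2^{-t}$, and there are $2^t$ such errors.

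Reveal those $2^D$ copies first, and then the shifts from the bottom up. Each rounding error has conditional mean zero. This proves the formula for $\mathbb E\,u^\circ(x)$, and shows that the errors are uncorrelated with the copies and with each other. Since $|\phi_J|\le1$,
$$\operatorname{Var}u^\circ(x)\le2^{-D}+\sum_{t\ge0}2^{-t}\frac{\Delta_t^2}{12}\le\epsilon^2+3L^2\epsilon^2\sum_{t\ge0}(8/9)^t\le28L^2\epsilon^2 .$$
The bias is at most $\max_j\mathbb E|u_j^\circ(x)-u_j(x)|$, because each $\phi_j$ is 1-Lipschitz. Hence each unit of depth adds at most $28L^2\epsilon^2$ to the mean squared error. The total is at most $28L^3\epsilon^2\le\sigma^2$. ∎

### B.2 Proof of Lemma 2

Write $A_\ell(t)=(29(t+\ell)^2)^{\ell-1}$, which is nondecreasing in $t$. Always let $u^{[0]}$ be a single probe. If $\ell=1$, a probe is unbiased by Lemma 1(c), so we average $4^t$ independent probes.

Now let $\ell\ge2$ and $t\ge1$, and put $m=t+1$. Define $u^{[t]}=Y_0+Y_1+\dots+Y_m$ from the following independent terms:

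- $Y_0$ is the average of $4^m$ independent probes of $u$.
- For $1\le s\le m$, $Y_s$ is the average of $5m\,4^{m-s}$ independent copies of $\phi_J(u_J^{[s]})-\phi_J(u_J^{[s-1]})$. Each copy draws one $J\sim\pi$ and builds both estimators afresh.

By Lemma 1(c), $\mathbb EY_0=\mathbb E\,\phi_J(u_J^{[0]})$. The expectations therefore telescope to $\mathbb E\,\phi_J(u_J^{[m]})$. By induction, the squared bias is at most $4^{-m}\sigma^2$.

Also $\operatorname{Var}Y_0\le4^{-m}\sigma^2$. Each copy in $Y_s$ has second moment at most $(2^{-s}+2^{1-s})^2\sigma^2=9\cdot4^{-s}\sigma^2$. Hence $\sum_{s\ge1}\operatorname{Var}Y_s\le\frac95\,4^{-m}\sigma^2$. The mean squared error is at most $\frac{19}5\,4^{-m}\sigma^2\le4^{-t}\sigma^2$.

The number of probes is at most
$$4^m+\sum_{s=1}^m5m\,4^{m-s}\,(4^s+4^{s-1})\,A_{\ell-1}(m)\le4^t\cdot29m^2A_{\ell-1}(m)\le4^tA_\ell(t).\qquad∎$$

### B.3 Proof of Lemma 3

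Let $p_i$ be the path norm of $F_i$, and put $q_i=p_i/P$, so that $\sum_iq_i=1$. Call $i$ *light* if $q_i\le4^{-j}$, and *heavy* otherwise.

For light $i$, set $\tilde F_i=F_i$. For heavy $i$, write $F_i=c_i+p_iu_i$ by Lemma 4 and set $\tilde F_i=c_i+p_iu_i^{[t_i]}$. Here $t_i$ is the least integer with
$$4^{t_i}\ge288L^3\,4^jq_i .$$
Then $0\le t_i\le j+\log_2(36L^{3/2})$ and $4^{t_i}\le1152L^3\,4^jq_i$. By Lemma 2, the total number of probes is at most
$$K_j:=1152L^3\,4^j\Big(29\big(j+L+\log_2(36L^{3/2})\big)^2\Big)^{L-1}.$$
Let $S(x)$ be the union of their explanations.

**(a)** The heavy coordinates are equal at $x$ and $z$ by Lemma 1(a). The light coordinates contribute at most
$$\epsilon^2P^2\sum_{i\text{ light}}q_i^2\le\epsilon^2P^24^{-j}=\rho_j^2$$
to the squared distance.

**(b)** Since $\sigma^2=36L^3\epsilon^2$, Lemma 2 gives
$$\mathbb E\|\tilde F(x)-F(x)\|_2^2\le\sum_{i\text{ heavy}}P^2q_i^2\,\frac{36L^3\epsilon^2}{288L^3\,4^jq_i}\le\frac{\rho_j^2}8 .$$
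Condition on which units are probed. Each probe is then built with fresh randomness, so Lemma 1(b) gives $\mathbb E|S(x)|\le K_j$. By Markov's inequality, each of the two conclusions fails with probability at most $1/8$. ∎

### B.4 Completing the Proof

Divide $h$ by $\Lambda$, which changes neither $f$ nor $R$. The functions
$$\mu_a(y)=\min_{b\ne a}\big(h_a(y)-h_b(y)\big)$$
are then 1-Lipschitz, and at most one of them is positive at any $y$. Also $\gamma(x)=\epsilon P/R(x)$.

**The classifier.** Let $T=\lceil\log_4n\rceil$. For each scale $j=0,\dots,T$, draw $M_j$ independent sketches. Here $M_j$ is the least odd integer that is at least $8\ln(2(j+1)^2/\eta)$.

Scale $j$ *fires for $a$* at $z$ if a majority of its sketches have $\mu_a(\tilde F(z))>2\rho_j$. A scale can fire for at most one class. Let $g(z)$ be the class of the least scale that fires. If none fires, let $g(z)=f(z)$.

**The explanation.** Given $x$, let $a=g(x)$. Call a sketch of scale $j$

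- *safe* if $\mu_b(\tilde F(x))\le\rho_j$ for all $b\ne a$;
- *decisive* if $\mu_a(\tilde F(x))>3\rho_j$.

Call $j$ *admissible* if a majority of the sketches of scale $j$ are decisive, and a majority at each scale $i<j$ are safe.

For an admissible $j$, select $(M_j+1)/2$ decisive sketches of scale $j$, and $(M_i+1)/2$ safe sketches of each scale $i<j$. At each scale, select those with the smallest sets $S(x)$. Let $E_j$ be the union of the selected sets. Define $E(x)$ to be a smallest set among $[n]$ and these $E_j$.

**Proof of (i).** The set $[n]$ is trivially sufficient. Suppose $z\in B(x)$ agrees with $x$ on $E_j$. By Lemma 3(a), every selected sketch of scale $i<j$ has $\mu_b(\tilde F(z))\le2\rho_i$ for all $b\ne a$. So no scale below $j$ fires for a class other than $a$. Every selected sketch of scale $j$ has $\mu_a(\tilde F(z))>2\rho_j$, so scale $j$ fires for $a$. Therefore $g(z)=a$.

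**Proof of (ii).** Fix $x\in[-1,1]^n$. Call a sketch *good* if it satisfies both conclusions of Lemma 3(b) at $x$. By Hoeffding's inequality, some scale lacks a good majority with probability at most
$$\sum_je^{-M_j/8}\le\sum_{j\ge0}\frac\eta{2(j+1)^2}<\eta .$$
Assume from now on that every scale has a good majority.

For $b\ne f(x)$ we have $\mu_b(F(x))\le0$. Thus a good sketch of scale $j$ has $\mu_b(\tilde F(x))\le\rho_j$. No scale fires for such a class $b$, so $g(x)=f(x)$, and every good sketch is safe.

If $2^T\le4R$, then $|E(x)|\le n\le16R^2$ and we are done. Otherwise, let $j\le T$ be the least nonnegative integer with $2^j>4R$. Then $\gamma(x)>4\rho_j$, so every good sketch of scale $j$ is decisive. Hence $j$ is admissible.

At each scale $i\le j$, a majority of the sketches are both eligible for selection and good. Every selected set at that scale therefore has size at most $8K_i$. Since $2^j\le8(1+R)$ and $j+1\le3\lambda$,
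$$|E(x)|\le\sum_{i\le j}8M_iK_i=O_L\big((1+R)^2\lambda^{2L-2}\log(\lambda/\eta)\big).$$

**Size and running time.** A probe has $O(1/\epsilon^2)^L$ gates. Since $4^T\le4n$, each sketch uses $O_L(n\log^{2L-2}(2n))$ probes. There are $O(\log(2n)\log(2n/\eta))$ sketches, and each needs one copy of $F$ and one of $h$.

Interval propagation takes two copies of each probe gate, and the sets $S(x)$ take one backward Boolean pass. The remaining steps are comparisons, counting and sorting. For fixed $L$, the whole circuit therefore has polynomial size and is built in polynomial time. ∎

## C Proof of Theorem 3

**The code.** By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of $\{\pm1\}^d$. Greedy packing therefore gives a set $\mathcal C\subseteq\{\pm1\}^d$ with pairwise distances at least $d/4$ and $|\mathcal C|\ge e^{d/8}$.

**The labels.** Let $k=d/200$. The number of subcubes that fix at most $k$ coordinates is at most $(2ed/k)^k\le e^{0.035d}$. Let $\mathcal U$ be the family of all unions of such subcubes. Regard each $V\in\mathcal U$ as the classifier that outputs $+$ exactly on $V$.

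Label $\mathcal C$ by independent random signs. The probability that some $V\in\mathcal U$ matches more than a $0.6$ fraction of the labels is at most
$$2^{e^{0.035d}}\exp(-0.02\,e^{d/8}),$$
which is less than 1 for $d\ge200$. Fix a labeling for which no $V$ does so, and let $\mathcal C_+$ and $\mathcal C_-$ be its classes. Both are nonempty, since $\mathcal U$ contains the empty set and the whole cube.

**The network.** Split the $n$ features into $d$ equal blocks, and let $F_i$ be the average of block $i$. Then $L=1$ and $P=d$. Define
$$h_\pm(y)=\max_{c\in\mathcal C_\pm}\langle c,y\rangle/\sqrt d .$$
These maxima of linear functions form a ReLU network with $\Lambda=2$.

For $c\in\{\pm1\}^d$, let $x^c$ take the value $\epsilon c_i/2$ on block $i$. Let $\mathcal D$ be uniform on $\{x^c:c\in\mathcal C\}$. At such a point, the logit of the label of $c$ is $\epsilon\sqrt d/2$, and the other logit is at most $\epsilon\sqrt d/4$. So $f(x^c)$ is the label of $c$, and $R(x^c)\le8\sqrt d$.

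**The bound.** Given $g$, let $V\in\mathcal U$ be the union of all subcubes that fix at most $k$ coordinates and on which $c\mapsto g(x^c)$ is identically $+$.

All the points $x^c$ lie within distance $\epsilon$ of one another. Suppose that $g$ has a robust sufficient reason of size at most $k$ at $x^c$. That reason meets at most $k$ blocks. Fixing the corresponding coordinates gives a subcube through $c$ on which $g$ is constant. Hence $c\in V$ if $g(x^c)=+$. If $g(x^c)=-$, then $c\notin V$ by the definition of $V$.

If in addition $g(x^c)=f(x^c)$, then $V$ matches the label of $c$. This happens for at most a $0.6$ fraction of $\mathcal C$. Finally, $k=d/200=R^2/12800$. ∎
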